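# Optimal Sequential Team Selection

Claude

*Autonomous unpublished manuscript*

# When Is One Interview Enough?

## Abstract

An employer wants a near-optimal team of at most $k$ out of $n$ candidates, whose values can be learned only through noisy queries. For a single hire, one interview per candidate is known to attain the optimal query complexity. We determine when this remains true for teams.

If the candidates are substitutes, one interview is enough, even in a random-order stream of unknown length. This condition is exact. For firms assembled from any given collection of valuations, either all the valuations are gross substitutes and one interview suffices, or $\Theta(\log^* n)$ interviews per candidate are necessary and sufficient.

We also find the price of a limit on interviews. For every Lipschitz measure of team performance, $r$ interviews per candidate and $O\big(\frac{n}{\epsilon^2}(\ln^{(r)}\frac nk+\frac1k\ln\frac1\delta)\big)$ queries suffice, where $\ln^{(r)}$ is the $r$-fold logarithm. This is tight for each fixed $r$ and all $r<k\le n/2$.

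## 1. Introduction

Pure exploration studies how to reach a good decision from few noisy experiments. Its basic problem is to find, with probability $1-\delta$, one of $n$ alternatives whose mean is within $\epsilon$ of the best. This takes $\Theta(\frac n{\epsilon^2}\ln\frac1\delta)$ queries (Mannor & Tsitsiklis, 2004; Even-Dar et al., 2006). The classical algorithms save a factor of $\ln n$ over uniform sampling by returning repeatedly to the promising alternatives.

Returning can be expensive. When the alternatives are job candidates, each return is another interview. Falahatgar, Orlitsky and Pichapati (2020) showed that it is unnecessary: if candidates arrive in random order, one interview each attains the optimal number of queries. Assadi & Wang (2020) gave related small-memory algorithms, and Jin et al. (2021) handled arbitrary orders and the selection of the top $k$.

In these results, candidates interact only by competing for identical positions. Teams are usually subject to quotas and differing roles, and some members are useful only together. Is "one interview is enough" a general principle of exploration, or a feature of particular objectives?

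We show that its boundary is the *gross substitutes* condition, which Kelso & Crawford (1982) introduced to guarantee equilibrium in labor markets.

### 1.1. Team selection with substitutes

Candidate $i\in[n]$ has an unknown value $v_i\in[0,1]$. Each query to $i$ returns an independent Bernoulli$(v_i)$ answer. An *interview* is a maximal run of consecutive queries to one candidate. An *$r$-interview algorithm* gives each candidate at most $r$ interviews. Unless stated otherwise, it chooses their order and lengths adaptively.

A known family of subsets of $[n]$, including $\emptyset$, are the *teams*. Each has size at most $k\le n$. Under a value vector $x$, team $S$ has *performance* $F(S,x)$, where $F$ is known and

$$|F(S,x)-F(S,y)|\le\sum_{i\in S}|x_i-y_i|. \tag{1}$$

Examples are the sum, minimum or product of the members' values, plus any known function of $S$. We put $F=-\infty$ on sets that are not teams.

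Let $S^*$ be a best team under $v$, with performance $\mathrm{OPT}$. Given $\epsilon,\delta<1/4$, the goal is to find with probability $\ge1-\delta$ an *$\epsilon$-optimal* team, one with $F(S,v)\ge\mathrm{OPT}-k\epsilon$. Our benchmark is

$$Q^*=\frac n{\epsilon^2}\Big(1+\frac1k\ln\frac1\delta\Big).$$

For $k\le n/2$ and $\epsilon,\delta$ below absolute constants, maximizing the sum of any $k$ values requires $\Omega(Q^*)$ queries, even with unlimited interviews (Zhou et al., 2014).

For a pool $R\subseteq[n]$, let $f_x(R)=\max_{S\subseteq R}F(S,x)$. Candidate $i$ is *redundant for $R$* under $x$ if $f_x(R+i)=f_x(R)$. Following Roth (1984), call $F$ *substitutable* if, under every $x$, a candidate who is redundant for a pool is redundant for every pool containing it. This covers sums under any matroid constraint and, more generally, all gross substitutes valuations.

For matroids, Chen et al. (2016) attained $O(Q^*)$ queries over a range of parameters, using repeated interviews. For general families, the PAC algorithms of Chen et al. (2014) and Ben-David & Sabato (2022) revisit candidates and lose logarithmic factors. Semi-bandit algorithms (Audibert et al., 2014) avoid the logarithm for sums in expectation, but revisit freely.

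**Questions** a) Is one interview enough for teams of substitutes? b) Must $n$ be known, and must the order be random?

**Results** Theorems 5 and 6 give a one-interview algorithm with $O(Q^*)$ queries for every substitutable $F$ and all parameters. It takes candidates in random order and does not know $n$. It evaluates $F$ only on candidates who have already arrived. Theorem 7 shows that such algorithms need the random order: an adversarial order can force $\Omega(\frac n{\epsilon^2}\ln n)$ queries, in contrast with the single-hire case.

**General Models** Our upper bounds extend to performance that depends on entire response distributions, and to markets with several firms. See Appendix A.8.

### 1.2. Team selection with complements

Without substitutability, a candidate who looks useless now may become essential when a partner appears.

Let $\ln^{(0)}x=x$ and $\ln^{(j+1)}x=\max(1,\ln\ln^{(j)}x)$. Let $\log^*x$ be the least $j\ge1$ with $\ln^{(j)}x=1$.

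**Questions** a) How many queries are needed with $r$ interviews? b) Exactly which objectives permit one interview? c) When one is not enough, are two or three?

**Results** Theorem 9 shows that, for every $F$, $r$ interviews and

$$O\Big(\frac n{\epsilon^2}\Big(\ln^{(r)}\frac nk+\frac1k\ln\frac1\delta\Big)\Big) \tag{2}$$

queries suffice. Theorem 11 gives a matching lower bound for each fixed $r$ and all $r<k\le n/2$.

Our main result, Theorem 12, is a dichotomy for firms assembled from an arbitrary collection of valuations. If all the valuations are gross substitutes, one interview attains $O(Q^*)$ queries. If even one is not, the number of interviews needed is $\Theta(\log^*n)$, already for two hires. The statement parallels the theorem of Gul & Stacchetti (1999) that gross substitutes form a maximal domain for the existence of equilibrium.

Iterated logarithms also arise when *rounds* of nonadaptive queries are limited (Goyal & Saks, 2010; Agarwal et al., 2017). There even a single hire needs about $\log^*n$ rounds. Those lower bounds do not apply to interviews, whose order and lengths are adaptive.

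**Outline** Section 2 treats substitutes. Section 3 treats general performance and proves the dichotomy. Section 4 concludes. Complete proofs are in the appendices.

## 2. Substitutes

### 2.1. Preliminaries

If $e$ is the absolute error of the average of $N$ answers, Hoeffding's inequality gives

$$\Pr(e>z)\le2\exp(-2Nz^2). \tag{3}$$

We will not require every estimate to meet its tolerance. We only bound the total amount by which tolerances are exceeded.

**Lemma 1.** *Let $e_a$ be the absolute errors of countably many independent averages, of $N_a$ answers each, and let $\beta_a>0$. With probability $\ge1-\delta$,*

$$\sum_a2N_a\beta_a(e_a-\beta_a)_+\le2\sum_a\exp(-2N_a\beta_a^2)+\ln\frac1\delta.$$

A *valuation* on a finite set $E$ is a function $u:2^E\to\mathbb R\cup\{-\infty\}$ with $u(\emptyset)$ finite. Write $x(S)=\sum_{i\in S}x_i$.

The valuation is *gross substitutes* (GS) if, for all $S,T\subseteq E$ and $i\in S\setminus T$, there is $J\subseteq T\setminus S$ with $|J|\le1$ and

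$$u(S)+u(T)\le u((S-i)\cup J)+u((T+i)\setminus J). \tag{4}$$

This is equivalent to Kelso and Crawford's definition (Fujishige & Yang, 2003). We use two standard facts (Ausubel & Milgrom, 2002; Murota, 2003; 2016).

- **(GS1)** The function that is $0$ on the independent sets of a matroid and $-\infty$ elsewhere is GS. The property is preserved by adding a linear function, taking direct sums, maximizing out elements, restricting to sets of size at most $k$, and convolution.
- **(GS2)** A valuation $u$ is GS if and only if $x\mapsto\max_S\{u(S)+x(S)\}$ is submodular on $\mathbb R^E$.

In lower bounds, $Q$ denotes the worst-case expected number of queries. By truncation, these bounds also apply to high-probability query budgets.

### 2.2. Suboptimal sequential selection

The simplest algorithm asks everyone the same number of questions and outputs the empirically best team. By Lemma 1, $O\big(\frac1{\epsilon^2}(\ln\frac{en}k+\frac1k\ln\frac1\delta)\big)$ questions each suffice. To remove the factor $\ln\frac nk$, we must end most interviews early, before seeing the later candidates.

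### 2.3. Properties of substitutes

The first property is well known (see Murota, 2016, Theorem 3.8). We include its short proof.

**Lemma 2.** *If $u$ is GS, then $F(S,x)=u(S)+x(S)$ is substitutable.*

The second says that a small random pool makes nearly everyone redundant. It is a sampling lemma in the style of Clarkson (1995) and Karger et al. (1995). Chen et al. (2016) brought this technique to matroid bandits.

**Lemma 3.** *Fix a substitutable $F$, a vector $x$, and integers $k\le K\le M\le n$. Let $P$ be a uniformly random pool of size $M$. The probability that more than $\rho n$ candidates are not redundant for $P$ is at most $(eM/K)^K\exp(-\rho(M-k))$.*

### 2.4. PANEL-SEQUENTIAL

As in Falahatgar et al. (2020), an interview can end at any of several checkpoints, and later candidates face more checkpoints. We replace their single numerical threshold by a separate *panel* of earlier candidates for each checkpoint. Only the panel's recorded scores are used, so nobody is recalled.

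Set

$$\eta=\epsilon/3,\qquad K=\lceil k+\ln(2/\delta)\rceil,\qquad N=\lceil K/(k\eta^2)\rceil.$$

A *level-$t$ test* of $i$ asks $2^tN$ fresh queries and returns their average $y_{i,t}$. Divide the stream into phases $p=1,2,\dots$, where phase $p$ has $K4^{2^p}$ candidates. The first $K8^p$ of them form the panel $P_p$. The stream may end at any point.

**Algorithm 1** PANEL-SEQUENTIAL

1. For each arriving candidate $i$, in phase $p$:
   - If $i\in P_p$, give $i$ a level-$p$ test and shortlist $i$.
   - Otherwise, give $i$ tests of levels $t=1,\dots,p$ in turn. After a test of level $t<p$, reject $i$ and end the interview if $i$ is redundant for $P_t$ under the level-$t$ scores. If $i$ is never rejected, shortlist $i$.
2. Let $y_i$ be the last score of $i$. Return a team $\hat S$ of shortlisted candidates that maximizes $F(\hat S,y)$.

#### 2.4.1. Correctness Proof

Substitutability ensures that later arrivals cannot invalidate a rejection.

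**Lemma 4.** *If $F$ is substitutable, then $\hat S$ maximizes $F(\cdot,y)$ over all teams.*

Hence only the scores of $S^*$ and $\hat S$ matter. The first set is fixed and small. The members of the second have taken the longest test of their phase.

**Theorem 5.** *For every substitutable $F$ and every fixed arrival order,* PANEL-SEQUENTIAL *returns an $\epsilon$-optimal team with probability $\ge1-\delta/2$.*

#### 2.4.2. Query Analysis

In random order, Lemma 3 shows that at most a fraction $4^{1-t}$ of the candidates pass checkpoint $t$. Test lengths only double, so the costs form a geometric series.

**Theorem 6.** *For every substitutable $F$ and a uniformly random order,* PANEL-SEQUENTIAL *uses at most $44nN=O(Q^*)$ queries with probability $\ge1-\delta/2$.*

### 2.5. Random order is necessary

Call an algorithm *online* if it interviews candidates once each, in the order given, and knows $F$ only on subsets of the candidates who have arrived. PANEL-SEQUENTIAL is online.

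**Theorem 7.** *Let $n=m^2+m$, $k=2m$, $\epsilon\le1/16$ and $\delta\le1/10$. Suppose an online algorithm is correct for all $F(S,x)=u(S)+x(S)$ with $u$ GS. In adversarial order, as $m\to\infty$, it has $Q=\Omega(\frac n{\epsilon^2}\ln n)$.*

## 3. Complements

### 3.1. CALLBACK

For general $F$, our algorithm rejects nobody permanently. It repeatedly finds the most promising team and recalls that team's least tested member. Each recall adds a small bonus to the member's score, which discourages moving to a new team without good reason.

Replace $r$ by $\min(r,\log^*\frac nk)$, which leaves (2) unchanged. Set $\eta=\epsilon/6$ and $\lambda=1+\frac1k\ln\frac2\delta$. For $1\le t\le r$, let

$$a_t=\ln^{(r-t+1)}\frac nk,\qquad\beta_t=\frac\eta{2^t},\qquad N_t=\Big\lceil\frac{a_t+t+\lambda}{\beta_t^2}\Big\rceil.$$

Each candidate has a level $\ell_i$ and a score $y_i$. Define

$$V(S)=F(S,y)+3\sum_{i\in S}\sum_{t<\ell_i}\beta_t.$$

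**Algorithm 2** CALLBACK

1. Ask each candidate $N_1$ queries. Let $y_i$ be their average and set $\ell_i=1$.
2. Find a team $S$ maximizing $V$. If all its members have level $r$, return it.
3. Otherwise take $i\in S$ of lowest level and increase $\ell_i$ by one. Replace $y_i$ by the average of $N_{\ell_i}$ fresh queries. Go to step 2.

The algorithm holds at most $r$ interviews per candidate and solves at most $nr$ optimization problems.

**Proof Sketch** Consider the best value of $V$ among teams whose members all have level at least $t$. Recalls from lower levels cannot decrease it. Every other recall increases it by a bonus, less the estimation errors. Its total increase is $O(k\eta)$, so there can be many such recalls only if there are many large errors.

**Lemma 8.** *With probability $\ge1-\delta$, the output is $\epsilon$-optimal and, for every $t<r$, the number $C_t$ of recalls from level $t$ satisfies*

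$$C_t\le7\cdot2^tk+4n\exp(-2(a_t+t)).$$

**Theorem 9.** *For every $F$ satisfying (1), with probability $\ge1-\delta$,* CALLBACK *returns an $\epsilon$-optimal team within the query bound (2). The implied constant is absolute. In particular, $\log^*\frac nk$ interviews always suffice for $O(Q^*)$ queries.*

### 3.2. Lower bound

Fix $\Delta\le1/4$. Call a candidate *strong* if its value is $1/2$ and *weak* if its value is $1/2-\Delta$.

Take $m$ disjoint groups of $s\ge2$ candidates and an integer $1\le b\le m/2$. Independently, each group is *flawless*, meaning all strong, with probability $b/m$. Otherwise one uniformly random member is weak and the rest are strong. Detecting a flawless group is a two-level AND–OR problem of the kind studied by Feige et al. (1994). Put

$$h=h(r,s)=r+\Big\lfloor\frac{r-1}{s-1}\Big\rfloor.$$

**Lemma 10.** *Suppose an $r$-interview algorithm outputs at most $b$ groups, of which at least $b/3$ are flawless in expectation. If it uses at most $Q$ queries in expectation, then*

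$$\ln^{(h)}\frac mb\le800s^2\Big(1+\frac{12\Delta^2Q}m\Big).$$

**Proof Sketch** The evidence that a group is flawless is limited by its least tested member. An algorithm with a small budget can therefore test one member only exponentially more than that member. To build enough evidence, it must move the whole group through $h+1$ stages. Each stage starts at least $s-1$ interviews, and together they exceed the $rs$ available.

**Theorem 11.** *There is an absolute constant $c>0$ with the following property. Let $2\le s\le k\le n/2$, $\epsilon\le1/(80s)$ and $\delta\le1/10$. For some family of teams with $F(S,x)=x(S)$, every correct $r$-interview algorithm has*

$$Q\ge\frac n{\epsilon^2}\Big(\frac c{s^5}\ln^{(h(r,s))}\frac nk-1\Big).$$

Taking $s=r+1$ gives $h=r$. Together with the $\Omega(Q^*)$ bound of Zhou et al. (2014), this shows that (2) is the minimax query complexity for each fixed $r$, all $r<k\le n/2$, and small enough $\epsilon,\delta$. The constants here depend on $r$. Taking $s=2$ gives $h=2r-1$ with absolute constants, for every $2\le k\le n/2$.

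### 3.3. The dichotomy

Let $\mathcal U$ be any collection of valuations. A *$\mathcal U$-firm* consists of departments on disjoint sets of people $E_j$, each carrying a copy $u_j$ of a valuation in $\mathcal U$. Every person has a known real offset $w_i$, such as a known benefit minus a wage.

Some people are *insiders*, whose values are known and included in their offsets. The other $n$ are candidates, of whom at most $k$ may be hired. For $|S|\le k$,

$$F(S,x)=x(S)+\max_{I\subseteq\text{insiders}}\Big\{w(S\cup I)+\sum_ju_j\big((S\cup I)\cap E_j\big)\Big\}.$$

**Theorem 12.**

*(a) If every valuation in $\mathcal U$ is GS, then one interview and $O(Q^*)$ queries suffice for every $\mathcal U$-firm.*

*(b) Otherwise there is $\epsilon_0>0$ and, for each even $n\ge4$, a $\mathcal U$-firm with $n$ candidates and $k=2$ with the following property. For $\epsilon\le\epsilon_0$ and $\delta\le1/10$, every correct $r$-interview algorithm has*

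$$Q\ge\frac n{\epsilon^2}\big(c\ln^{(2r-1)}n-1\big),$$

*where $c>0$ is absolute. Thus, at constant $\delta$, attaining $O(Q^*)$ queries requires $\frac12\log^*n-O(1)$ interviews, and $\log^*n$ interviews suffice.*

## 4. Conclusion and Future Work

One interview attains the optimal query complexity for substitutes. Any departure from gross substitutes yields firms for which no constant number of interviews does so. In all cases, $\log^*n$ interviews are enough.

The dichotomy concerns the worst case over $\mathcal U$-firms, and an individual firm with complements may be easy. Characterizing individual firms remains open. So does the exact trade-off for $2\le k\le r$, where our bounds lie between $\ln^{(2r-1)}$ and $\ln^{(r)}$.

## A. Substitutes

### A.1. Tools for Proofs

When analyzing either algorithm, we draw the scores $y_{i,t}$ of all candidates at all levels in advance. They are mutually independent and independent of the arrival order. Write $e_{i,t}=|y_{i,t}-v_i|$.

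For the lower bounds, a candidate's *load* is $6\Delta^2$ times its number of queries so far. One query adds less than $1$ to the load. Let $L_i$ be the likelihood ratio of $i$'s answers so far, strong against weak.

If $i$ is strong, each answer multiplies $L_i$ by a factor of mean $1/(1-4\Delta^2)\le\exp(6\Delta^2)$. Hence $L_i\exp(-\mathrm{load}_i)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, for a strong candidate,

$$\Pr\big(L_i>D\exp(\mathrm{load}_i)\text{ at some time}\big)\le1/D. \tag{5}$$

We also use the standard change of measure. Consider an event determined at a stopping time, on which that time is finite and $L_i\le D$. Its probability when $i$ is strong is at most $D$ times its probability when $i$ is weak and everything else is unchanged.

### A.2. Proof of Lemma 1

Let $Z_a=2N_a\beta_a(e_a-\beta_a)_+$. By (3), for $z>0$,

$$\Pr(Z_a>z)\le2\exp(-2N_a\beta_a^2-2z).$$

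Therefore

$$\mathbb E\exp(Z_a)=1+\int_0^\infty\exp(z)\Pr(Z_a>z)\,dz\le1+2\exp(-2N_a\beta_a^2).$$

By independence, $\ln\mathbb E\exp(\sum_aZ_a)\le2\sum_a\exp(-2N_a\beta_a^2)$. Markov's inequality finishes the proof. □

### A.3. Proof of Lemma 2

The function $F(\cdot,x)$ also satisfies (4). Let $i$ be redundant for $R\subseteq R'$. Let $T$ be a best team in $R$ and $S$ a best team in $R'+i$. If $S\subseteq R'$, we are done.

Otherwise $i\in S\setminus T$, and we apply (4). The set $(T+i)\setminus J$ lies in $R+i$, so it performs no better than $T$. Hence $(S-i)\cup J$, which lies in $R'$, performs at least as well as $S$. □

### A.4. Proof of Lemma 3

Let $W(R)$ be the set of candidates not redundant for $R$, and let $B$ be a best team in $P$. Substitutability gives $W(P)\subseteq W(B)$. Since $f_x(B)=f_x(P)$, we also have $W(B)\cap P=\emptyset$.

Draw $P$ one candidate at a time. Fix a set of at most $k$ positions and condition on the set $B'$ of candidates drawn there. If $|W(B')|>\rho n$, the remaining draws all miss $W(B')$ with probability at most $\exp(-\rho(M-k))$.

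There are at most $\sum_{j\le K}\binom Mj\le(eM/K)^K$ sets of positions. The lemma follows from the union bound. □

### A.5. Proof of Lemma 4

Suppose $i$ is rejected at level $t$. Then $y$ agrees with the level-$t$ scores on $P_t+i$, so $i$ is redundant for $P_t$ under $y$. All of $P_t$ is shortlisted. Hence $i$ is redundant for every pool containing the shortlist. Adding the rejected candidates to the shortlist one at a time therefore never changes $f_y$. □

### A.6. Proof of Theorem 5

Fix the order and let $p(i)$ be the phase of $i$. Apply Lemma 1, with tolerance $\eta$ and confidence $\delta/2$, to the tests

$$A=\{(i,t):i\in S^*,\ t\ge1\}\cup\{(i,p(i)):i\in[n]\}.$$

Since $N\eta^2\ge1$,

$$\sum_{(i,t)\in A}\exp(-2^{t+1}N\eta^2)\le k\sum_{t\ge1}\exp(-2^{t+1})+K\sum_{p\ge1}(4/e^2)^{2^p}\le\frac K2.$$

So the right side in Lemma 1 is at most $2K$. Every coefficient on its left side is at least $4N\eta\ge4K/(k\eta)$. Thus, with probability $\ge1-\delta/2$,

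$$\sum_{(i,t)\in A}(e_{i,t}-\eta)_+\le k\eta/2.$$

The last test of every member of $S^*\cup\hat S$ belongs to $A$. Hence each of the two teams has total score error at most $3k\eta/2$. By (1) and Lemma 4,

$$F(\hat S,v)\ge F(\hat S,y)-\tfrac32k\eta\ge F(S^*,y)-\tfrac32k\eta\ge\mathrm{OPT}-3k\eta.\qquad\square$$

### A.7. Proof of Theorem 6

A panel is used for screening only after it is complete. A complete $P_t$ is a uniformly random pool of size $M=K8^t$, independent of the vector $(y_{i,t})_i$.

Apply Lemma 3 to this vector with $\rho=4^{1-t}$. Since $M-k\ge7M/8$, the failure probability is at most

$$\exp\big(K(1+t\ln8-3.5\cdot2^t)\big)\le\exp(-2tK).$$

These probabilities sum to at most $\exp(-K)\le\delta/2$.

Outside these events, at most $4^{1-t}n$ non-panel candidates take a test of level $t+1$. These tests, together with all level-$1$ tests, cost at most

$$2nN+\sum_{t\ge1}4^{1-t}n\cdot2^{t+1}N=10nN.$$

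For $p\ge2$, panel $P_p$ costs at most $K16^pN$, and it is nonempty only if $n\ge K4^{2^{p-1}}$. These panels therefore cost at most

$$nN\sum_{p\ge2}16^p/4^{2^{p-1}}\le34nN.\qquad\square$$

### A.8. General Models

The proofs of Theorems 5, 6 and 9 use the numerical structure of values only through (1), (3) and the triangle inequality. Values may therefore lie in any metric space that has an estimator satisfying (3). One example is the space of response distributions on $[0,1]$ under Kolmogorov distance, where (3) is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990).

Another example is $[0,1]^d$ under the maximum norm, with each query probing one coordinate. Asking $N(1+\lceil\log_2d\rceil)$ queries per coordinate gives (3) by a union bound.

In particular, consider $d$ firms with GS valuations and at most $k$ hires in total, where each candidate has an unknown value at each firm. Let $F(S,x)$ be the best total value of assigning $S$ among the firms. For fixed $x$ this is a truncated convolution of GS valuations, so it is substitutable by (GS1) and Lemma 2. One interview per candidate and $O(Q^*d\ln 2d)$ queries thus give an $\epsilon$-optimal assignment for the whole market.

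### A.9. Proof of Theorem 7

**Construction.** Let $\Delta=4\epsilon$, and define strong and weak as in Section 3.2. Groups $G_1,\dots,G_{m+1}$, of $m$ candidates each, arrive in this order. Each candidate has a deadline.

For each $g\le m$, independently choose a uniformly random $J_g\in G_g$. It is strong and has deadline $2m-g+1$. Each other member of $G_g$ is independently, with equal probability, one of the following:

- strong, with deadline $2m-g$;
- weak, with deadline $2m-g+1$.

All members of $G_{m+1}$ are strong and have deadline $m$.

A set is a team if, for every integer $d\ge0$, at most $d$ of its members have deadline at most $d$. These sets form a scheduling matroid of rank $2m$. A member $i\in G_g$ has weight $2g+v_i$, and performance is total weight. The valuation is GS by (GS1).

**A good team contains many $J_g$.** The performance of $S$ is

$$\int_0^\infty\#\{i\in S:\text{weight of }i>z\}\,dz.$$

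Given $z$, let $G_g$ be the first group containing a weight above $z$. All such candidates have deadline at most $2m-g+1$, so no team contains more than that many of them. The team $G_{m+1}\cup\{J_1,\dots,J_m\}$ attains this bound for every $z$.

For $g\le m$ and $z\in[2g+\frac12-\Delta,\,2g+\frac12)$, all candidates of weight above $z$, except $J_g$, have deadline at most $2m-g$. Each omitted $J_g$ therefore costs at least $\Delta$. Since $k\epsilon=\Delta m/2$, an $\epsilon$-optimal team contains at least $m/2$ of the $J_g$.

Let $A_g$ be the event that the output contains $J_g$ and at most $10$ members of $G_g$. Fewer than $m/5$ groups can supply more than $10$ members. Hence

$$\frac1m\sum_{g\le m}\Pr(A_g)\ge0.9\Big(\frac12-\frac15\Big)>\frac14. \tag{6}$$

**The load of $J_g$ is small.** Among the first $g$ groups, the constraints with $d\le2m-g$ are vacuous, and those with $d>2m-g$ count every member of $G_g$. Thus the deadlines in $G_g$ are invisible until its interviews end. Given the values and the history to that point, $J_g$ is uniform among the strong members of $G_g$.

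There are at least $m/4$ strong members, except with probability $\exp(-m/8)$. Let $Q_g$ be the expected number of queries to $G_g$. By Markov's inequality,

$$\Pr\big(\mathrm{load}_{J_g}>\tfrac12\ln m\big)\le\exp(-m/8)+\frac{48\Delta^2Q_g}{m\ln m}.$$

By (5), the final likelihood ratio $L_{J_g}$ exceeds $20\sqrt m$ with probability at most this bound plus $1/20$.

**A small likelihood ratio does not identify $J_g$.** Let $\Pr_0$ be the law in which $G_g$ has no distinguished member, so all its members follow the two-type rule. Conditioning on $J_g=j$ gives the same law as $\Pr_0(\cdot\mid j\text{ weak})$, except for $j$'s answers. By change of measure,

$$\Pr(A_g,\ L_{J_g}\le20\sqrt m)\le\frac{40\sqrt m}m\sum_{j\in G_g}\Pr\nolimits_0\big(j\in\hat S,\ |\hat S\cap G_g|\le10\big)\le\frac{400}{\sqrt m}.$$

Averaging over $g$ and using (6),

$$\frac14\le\frac1{20}+o(1)+\frac{48\Delta^2Q}{m^2\ln m}.$$

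The theorem follows. □

## B. Complements

### B.1. Proof of Lemma 8

**Error bounds.** Let $X_t=\sum_i(e_{i,t}-\beta_t)_+$. Apply Lemma 1 to level $t$ with confidence $\delta2^{-t-1}$. We have $N_t\beta_t^2\ge a_t+t\ge1$ and $\ln(2^{t+1}/\delta)\le kN_t\beta_t^2$. Hence, with probability $\ge1-\delta/2$, for all $t$,

$$X_t\le\beta_t\big(n\exp(-2(a_t+t))+k/2\big). \tag{7}$$

Apply Lemma 1 also to all levels of the members of $S^*$, with tolerance $\eta$ and confidence $\delta/2$. Since $N_t\eta^2\ge4^t\lambda$, the right side is at most $k\lambda$, and each coefficient on the left is at least $8\lambda/\eta$. So, with probability $\ge1-\delta/2$,

$$\sum_{i\in S^*}\sum_t(e_{i,t}-\eta)_+\le k\eta.$$

Assume both events. Bonuses are nonnegative, so at all times

$$\max_SV(S)\ge V(S^*)\ge\mathrm{OPT}-2k\eta. \tag{8}$$

**Correctness.** Since $\exp(a_r)\ge n/k$, inequality (7) gives $X_r\le k\beta_r$. The members of the output $\hat S$ all have level $r$, so their total error is at most $2k\beta_r\le k\eta$. Their bonuses total at most $3k\eta$. Thus, at termination,

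$$V(\hat S)\le F(\hat S,v)+4k\eta\le\mathrm{OPT}+4k\eta. \tag{9}$$

By (8) and (9), $F(\hat S,v)\ge\mathrm{OPT}-6k\eta=\mathrm{OPT}-k\epsilon$.

**Number of recalls.** Fix $t<r$ with $C_t>0$. Let $\Phi$ be the maximum of $V$ over teams whose members all have level at least $t$. The empty team always qualifies.

A recall from a level below $t$ changes no qualifying team, and can only add new ones. So it does not decrease $\Phi$.

Now consider a recall of $i\in S$ from level $j\ge t$. Since $i$ has the lowest level in $S$, the team $S$ qualifies, and $\Phi=V(S)$ before the recall. It still qualifies afterwards. By (1), $\Phi$ increases by at least

$$3\beta_j-e_{i,j}-e_{i,j+1}\ge\beta_j-(e_{i,j}-\beta_j)_+-(e_{i,j+1}-\beta_{j+1})_+.$$

Just before the first recall of this kind, $\Phi\ge\mathrm{OPT}-2k\eta$ by (8). At termination, $\Phi\le\mathrm{OPT}+4k\eta$ by (9). Each error term occurs in at most two recalls, so

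$$\beta_tC_t\le6k\eta+2\sum_{j\ge t}X_j.$$

The sequence $a_j$ is nondecreasing and $\sum_{j\ge t}\beta_j\le2\beta_t$. Substituting (7) gives

$$C_t\le6\cdot2^tk+4n\exp(-2(a_t+t))+2k,$$

which implies the claim. □

### B.2. Proof of Theorem 9

The algorithm uses $nN_1+\sum_{t<r}C_tN_{t+1}$ queries. The first term satisfies (2).

For $t<r$ we have $N_{t+1}=O\big(4^t(a_{t+1}+t+\lambda)/\eta^2\big)$ and $a_{t+1}\le\exp(a_t)$. By Lemma 8, the sum is at most a constant times

$$\frac{k8^r(a_r+r+\lambda)}{\eta^2}+\frac n{\eta^2}\sum_{t\ge1}(4/e^2)^t(t+\lambda).$$

The second term is $O(n\lambda/\eta^2)$. So is the first, because $r\le\log^*\frac nk$ and $8^{\log^*x}(\ln^{(1)}x+\log^*x+1)=O(x)$ for $x\ge1$. □

### B.3. Proof of Lemma 10

Put $\Lambda=1+12\Delta^2Q/m$, and define

$$T_0=0,\qquad T_{j+1}=200s^2\Lambda\exp(2T_j).$$

Note that $T_{j+1}\ge T_j+1$.

Fix a group $g$. Let $\Pr_g$ be the law given that $g$ is flawless, and $\Pr_{g,i}$ the law given that its member $i$ is weak. Given that $g$ is not flawless, let $\Lambda_g$ be its expected total load and $\pi_g$ the probability that it is output. This condition has probability at least $1/2$, so

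$$\sum_g\Lambda_g\le m\Lambda,\qquad\sum_g\pi_g\le2b. \tag{10}$$

Let $\sigma_j$ be the index of the first query after which some member of $g$ has load above $T_j$. Define the following events.

- For $0\le j<h$, $E_j$ is the event that $\sigma_{j+1}<\infty$ and, just after that query, some member has load at most $T_j$.
- $E_h$ is the event that $g$ is output and some member has final load at most $T_h$.

**If $g$ is output, one of $E_0,\dots,E_h$ occurs.** Suppose none does. Then all final loads exceed $T_h$, so $\sigma_0<\dots<\sigma_h$ are finite.

For $j<h$, no load exceeds $T_j$ before query $\sigma_j$, and all do after query $\sigma_{j+1}$. The member queried at $\sigma_{j+1}$ had already exceeded $T_j$, since one query adds less than $1$. Hence every member is queried in each of the $h+1$ disjoint intervals

$$[\sigma_0,\sigma_1),\ \dots,\ [\sigma_{h-1},\sigma_h),\ [\sigma_h,\infty).$$

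At most one interview carries over into an interval, and no interview of a member carries over into the first. The group therefore receives at least $(h+1)(s-1)+1$ interviews. By the definition of $h$,

$$(h+1)(s-1)\ge r(s-1)+r=rs.$$

This contradicts the limit of $r$ interviews per member.

**Probabilities of these events.** Let $G$ be the event that $L_i\le10s\exp(\mathrm{load}_i)$ for all members $i$ at all times. By (5), $\Pr_g(G)\ge9/10$.

On $E_j\cap G$ with $j<h$, some member has $L_i\le10s\exp(T_j)$ at time $\sigma_{j+1}$. Change of measure and Markov's inequality give

$$\Pr\nolimits_g(E_j\cap G)\le10s\exp(T_j)\sum_{i\in g}\Pr\nolimits_{g,i}(\sigma_{j+1}<\infty)\le\frac{10s^2\exp(T_j)\Lambda_g}{T_{j+1}}=\frac{\Lambda_g\exp(-T_j)}{20\Lambda}.$$

The same change of measure at termination gives

$$\Pr\nolimits_g(E_h\cap G)\le10s^2\exp(T_h)\pi_g.$$

**Conclusion.** The expected number of flawless groups output is $\frac bm\sum_g\Pr_g(g\text{ is output})$. So these probabilities average at least $1/3$. Average the bounds above over $g$, using (10) and $\sum_j\exp(-T_j)\le2$:

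$$\frac13\le\frac1{10}+\frac1{10}+20s^2\exp(T_h)\frac bm.$$

Hence $m/b\le150s^2\exp(T_h)\le T_{h+1}$.

For $j\ge1$ we have $4T_1\le4T_j\le\exp(2T_j)$, and therefore

$$4T_{j+1}=4T_1\exp(2T_j)\le\exp(4T_j).$$

Taking $h$ logarithms gives $\ln^{(h)}(m/b)\le4T_1=800s^2\Lambda$. □

### B.4. Proof of Theorem 11

Let $m=\lfloor n/s\rfloor$, $b=\lfloor k/s\rfloor$ and $\Delta=20s\epsilon$. Then

$$1\le b\le m/2,\qquad\Delta\le1/4,\qquad k\epsilon\le\Delta b/10.$$

The teams are the unions of at most $b$ groups. Leftover candidates belong to no team. Draw the values as in Section 3.2.

Let $X$ be the number of flawless groups and $Y$ the number of them that are output. Then

$$\mathrm{OPT}=b(s/2-\Delta)+\Delta\min(b,X),$$

while the output has performance at most $b(s/2-\Delta)+\Delta Y$. An $\epsilon$-optimal output thus has $Y\ge\min(b,X)-b/10$.

Since $X$ has mean $b$ and variance at most $b$,

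$$\mathbb E\min(b,X)=b-\tfrac12\mathbb E|X-b|\ge b/2.$$

The algorithm succeeds with probability at least $0.9$ for each value vector. Hence $\mathbb EY\ge0.45b-0.1b\ge b/3$, and Lemma 10 applies.

Finally, $m\ge n/(2s)$ and $m/b\ge n/(2k)$, so

$$\ln^{(h)}\frac nk-1\le\ln^{(h)}\frac mb\le800s^2\Big(1+\frac{9600s^3\epsilon^2Q}n\Big).$$

Rearranging proves the theorem. □

### B.5. Proof of Theorem 12

**(a)** By (GS1), the firm's performance is $u(S)+x(S)$ for a GS valuation $u$. Order the candidates randomly, and apply Lemma 2 and Theorems 5 and 6.

**(b)** Let $u\in\mathcal U$, on ground set $E$, fail to be GS. We first extract a complementary pair.

By (GS2), the function $x\mapsto\max_S\{u(S)+x(S)\}$ is not submodular. A function on $\mathbb R^E$ is submodular whenever all its two-variable restrictions are. So there are $i\ne j$, and values $w$ of the other coordinates, for which the restriction to $(x_i,x_j)$ is not submodular.

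Make those other people insiders with offsets $w$. For $T\subseteq\{i,j\}$, put

$$u'(T)=\max_{I\subseteq E\setminus\{i,j\}}\{u(T\cup I)+w(I)\}.$$

The restriction equals $\max_T\{u'(T)+x(T)\}$, so $u'$ is not GS by (GS2). On two elements, (4) can fail only through

$$u'(\{i,j\})+u'(\emptyset)>u'(\{i\})+u'(\{j\}).$$

In particular, $u'(\{i,j\})$ is finite. Subtracting a constant, assume $u'(\emptyset)=0$. The strict inequality lets us choose offsets with

$$u'(\{i\})+w_i+\tfrac12\le0,\qquad u'(\{j\})+w_j+\tfrac12\le0,\qquad\gamma:=u'(\{i,j\})+w_i+w_j+1>0.$$

Indeed, if both singleton values are finite, take equality in the first two conditions. If one is $-\infty$, its offset can be taken arbitrarily large.

Now take $m=n/2$ copies of this department and $k=2$. Let $\epsilon_0=\frac13\min(\gamma,\frac14)$ and $\Delta=3\epsilon$. Draw the values as in Section 3.2, with $s=2$ and $b=1$.

A flawless pair has performance $\gamma$, and any other pair within one department has performance $\gamma-\Delta$. Every remaining team has performance at most $0$. The permitted loss is $2\epsilon<\Delta\le\gamma$. So whenever a flawless pair exists, only flawless pairs are $\epsilon$-optimal.

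A flawless pair exists with probability at least $1-1/e$. A correct algorithm therefore outputs one with probability at least $0.9(1-1/e)>1/3$. Lemma 10 gives

$$\ln^{(2r-1)}\frac n2\le3200\Big(1+\frac{216\epsilon^2Q}n\Big),$$

which implies the stated bound.

If $Q=O(n/\epsilon^2)$, then $\ln^{(2r-1)}n=O(1)$, so $r\ge\frac12\log^*n-O(1)$. Theorem 9 shows that $\log^*n$ interviews suffice. □
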